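# Sharp Bounds on the Number of Local Experiments for Sparse Pauli Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harper, Yu and Flammia estimate an $s$-sparse, $n$-qubit Pauli channel using $O(n)$ or $O(n^2)$ experiments built from two-qubit Clifford gates, and ask what such shallow circuits can provably recover. We count the ancilla-free stabilizer experiments that are needed. If the support is uniformly random of size $4^{\delta n}$, as their analysis assumes, then $k$ fixed product bases suffice when $\delta<(k-2)/(2k-2)$, even with noise below the smallest error rate. Above this threshold, no $k$ stabilizer experiments of any depth suffice. In particular, three experiments are enough for $\delta<1/4$. For arbitrary supports with $s\le 2^n$ and exact data, the optimal number of nonadaptive experiments that use their five two-qubit stabilizer groups on a fixed pairing is $s^{\log_8 5}$, up to a factor $O(\log s)$. For single-qubit bases the exponent is $\log_4 3$, with or without adaptivity. Using all fifteen two-qubit groups lowers it to at most $3/4$.

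## I. Introduction

Characterizing a quantum device has two costs: the number of shots, and the number of different experiments that must be compiled, calibrated and fitted. For Pauli noise, an experiment is specified by a stabilizer group and estimates all $2^n$ channel eigenvalues in that group. A general channel takes $2^n+1$ experiments, or $3^n$ if only single-qubit gates are allowed [2].

Harper, Yu and Flammia [1] showed that sparsity can reduce this cost enormously. Their theorem assumes that the $s=4^{\delta n}$ errors are placed uniformly at random. Their heuristic protocol pairs the qubits and measures each pair in one of five mutually unbiased bases. It uses $4n+2$ experiments for $\delta\lesssim1/4$, and $O(n^2)$ for $\delta$ up to $1/2$. They ask what can be guaranteed for such circuits, and whether arbitrary sparse channels can be recovered.

Later work has mostly counted shots [3–6] or studied how to cover a prescribed set of Pauli observables [7, 8]. The closest result is that of Flammia and O'Donnell [3], who dispense with the random support using single-qubit gates. They draw a new basis for every shot, so total variation error $\epsilon$ on an $s$-sparse channel takes $O(s^2\epsilon^{-2}\log(ns/\epsilon))$ bases.

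### A. Main Results

For random supports, the number of experiments need not grow with $n$, and no entangling gates are needed. Whenever $1/(1-2\delta)$ is not an integer, the optimal number is exactly
$$\lfloor 1/(1-2\delta)\rfloor+2$$
for large $n$. Deep Clifford circuits and adaptivity do not reduce it (Theorem 1).

For arbitrary supports, local circuits need a power of $s$. The table gives the exponent for exact data, $s\le2^n$, and nonadaptive randomized designs on a fixed partition into blocks of constant size (Theorems 2 and 4).

| Groups allowed on each block | Exponent of $s$ |
|---|---|
| Three single-qubit bases | exactly $\log_43\approx0.792$ |
| Five two-qubit groups of [1] | exactly $\log_85\approx0.774$ |
| $2^b+1$ unbiased groups on $b$ qubits | exactly $\log_2(2^b+1)/(b+1)$ |
| All fifteen two-qubit groups | between $\log_{16}5\approx0.580$ and $3/4$ |
| All stabilizer groups on $b$ qubits | between $1/2$ and $1/2+O(\log b/b)$ |

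Pairs are therefore the best block size for mutually unbiased bases, but these bases are not the best choice on a pair. As the blocks grow, their exponent tends to $1$, while that of the full stabilizer family tends to $1/2$.

For single-qubit bases, one fixed list attains the exponent for all sparse channels at once, up to logarithmic factors in $s$ and $n$ (Theorem 3). Varying the nearest-neighbor pairing between experiments, as [1] does, still requires $\Omega(\sqrt s)$ experiments. This is exponential in $n$ for every $\delta>0$.

Section II fixes notation, §III describes the decoders, and §IV states the theorems. Section V gives small examples. The main proofs are in §VI and their supporting bounds in §VII.

## II. Notation and Background

Identify Paulis modulo phase with $\mathbb F_2^{2n}$, with symplectic form $\langle\cdot,\cdot\rangle$, and put $N=4^n$. A Pauli channel is a probability distribution $p$ on this space. For any real function $f$, let
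$$\lambda_a(f)=\sum_x(-1)^{\langle a,x\rangle}f(x).$$
The numbers $\lambda_a(p)$ are the channel eigenvalues.

An *experiment* is a maximal stabilizer group $L$, and it returns $\lambda_a(p)$ for all $a\in L$. The cosets of $L$ are its *bins*. Write $\pi_Lf$ for the vector of bin sums. Since
$$f(x+L):=\sum_{y\in x+L}f(y)=2^{-n}\sum_{a\in L}(-1)^{\langle a,x\rangle}\lambda_a(f),\tag{1}$$
the experiment equivalently returns $\pi_Lp$. This is the information estimated by the benchmarking sequences of [1, 2]. We say that $L$ *sees* $f$ if $\pi_Lf\ne0$.

Fix a partition of the qubits into $n/b$ blocks of size $b$, and put $d=2^b$ and $G=\mathbb F_2^{2b}$. A *block experiment* is a product of maximal stabilizer groups, one per block. A *spread* is a family of $d+1$ such groups that partitions $G\setminus\{0\}$. A *spread experiment* takes each factor from a fixed spread. For $b=1$ these are the product bases, and for $b=2$ they include the circuits of [1] on a fixed pairing.

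For a set $J$ of blocks, $f_J$ denotes the marginal of $f$ on $J$. In a block experiment, the marginal of $\pi_Lf$ on $J$ is the bin vector of $f_J$. A function on $G^t$ is *balanced* if summing over any one coordinate gives zero. Equivalently, $\lambda_a$ vanishes whenever some block of $a$ is zero.

Recovering a function from coset sums is a problem of discrete tomography, where invisible differences are called switching components [9]. Discarding points that lie in empty bins is standard there [10]. We also use peeling, as in [1], with the stopping sets of coding theory [11], and prefix extension from population recovery [3, 12].

## III. Algorithm Overview

For random supports we use the following *coloring design*, with $k\ge3$. Consider all colorings of $\{1,\dots,k\}$ by $X,Y,Z$ whose three class sizes differ by at most one. Distribute these colorings among the qubits as evenly as possible. Experiment $j$ measures each qubit in the color that its coloring gives to $j$. For $k=3$ this is $X^{\otimes n},Y^{\otimes n},Z^{\otimes n}$, up to relabeling the Paulis on each qubit.

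*Step 1—Candidates.* Call a bin *occupied* if it meets the support of $p$. A *candidate* is a Pauli all of whose bins are occupied. By nonnegativity, every channel consistent with the data is supported on candidates. They can be listed by scanning the at most $s2^n$ Paulis in the occupied bins of one experiment.

*Step 2—Peeling.* Find a bin containing exactly one unresolved candidate. Assign that candidate the value of the bin, minus the values already assigned within it, and repeat. This can stall only on a *stopping set*: a nonempty set that meets no bin in exactly one point.

For arbitrary supports, we run Step 1 on just two block experiments whose groups intersect trivially. This gives a set $U$ of at most $s^2$ candidates. Further block experiments are drawn at random, and Step 2 is replaced by the following.

*Step 2′—Extension.* Suppose the marginal on the first $i-1$ blocks is known and has support $T_{i-1}$. If every prefix of $U$ of length $i-1$ has only one continuation to length $i$, the next marginal is immediate. Otherwise, solve the linear bin equations for that marginal, with unknowns indexed by $T_{i-1}\times G$.

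### A. Dealing with noise

Suppose the nonzero rates are at least $\epsilon_0$ and each bin is known to within $\tau<\epsilon_0/2$. Thresholding at $\epsilon_0/2$ identifies the occupied bins, so Step 1 is unaffected.

In the noise model of [1], eigenvalue queries have independent Gaussian errors of variance $\xi^2$. By (1), a bin then has variance $\xi^2/2^n$. If each query is averaged over $R$ repetitions, all bins of $k$ experiments are accurate to
$$\tau=2\xi\sqrt{n/(R2^n)},\tag{2}$$
except with probability at most $2k2^ne^{-2n}$.

## IV. Recovery guarantees and lower bounds

Our first theorem uses Assumption A1 of [1].

**Assumption 1** (Random support). For a fixed $0<\delta<1/2$, the support $T$ is a uniformly random set of $s=\lfloor4^{\delta n}\rfloor$ Paulis.

**Theorem 1.** *Suppose Assumption 1 holds. Fix $k\ge2$ and put $\delta_k=(k-2)/(2k-2)$.*

*(a) If $\delta<\delta_k$, then with probability $1-2^{-\Omega(n)}$ the coloring design distinguishes every $p$ with support $T$ from all other Pauli channels. On the same event, if the nonzero rates are at least $\epsilon_0$ and the bins have error at most $\tau<\epsilon_0/2$, then Steps 1 and 2 return $\hat p$ with $\|\hat p-p\|_\infty\le C\tau$. Here $C$ depends only on $k$ and $\delta$.*

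*(b) If $\delta>\delta_k$ and $p$ is uniform on $T$, then any protocol using $k$ experiments outputs $p$ with probability at most $2^{-s}$, for large $n$. The experiments may be arbitrary stabilizer groups, chosen adaptively, with exact data.*

Taking $R$ to be a large multiple of $n$ in (2) gives error at most $2\xi/\sqrt{2^n}$ whenever $\epsilon_0\ge2\xi/\sqrt{2^n}$. This matches the accuracy and query count of [1] with $2^n$ bins, using a constant number of stabilizer groups. Our decoder is polynomial in $s$ for fixed $\delta$, but slower than theirs.

The remaining theorems allow any support. They assume **exact data** and $2\le s\le2^n$. A protocol *learns* $s$-sparse channels if, for each such channel, it achieves total variation error less than $1/2$ with probability at least $2/3$.

**Theorem 2.** *Let $\alpha=\log(d+1)/\log(2d)$.*

*(a) Fix a set $T$ of at most $s$ Paulis and $0<\gamma<1$. Take the two initial experiments of §III and*
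$$\big\lceil(d^2s)^\alpha\ln(d^2s^3/\gamma)\big\rceil$$
*independent uniform spread experiments. With probability at least $1-\gamma$, they distinguish every $p$ supported in $T$ from all other Pauli channels. For fixed $b$, Steps 1 and 2′ then recover $p$ from its occupied bins in $\mathrm{poly}(n,s,\log(1/\gamma))$ arithmetic operations.*

*(b) Every nonadaptive protocol that learns $s$-sparse channels from spread experiments uses at least $(2s)^\alpha/(3(d+1))$ of them.*

**Theorem 3.** *There is a fixed list of $O\big(s^{\log_43}(\log^4s+\log s\log n)\big)$ product bases that distinguishes every $s$-sparse channel from all other Pauli channels.*

**Theorem 4.** *(a) Suppose each block's group is instead drawn uniformly from all maximal stabilizer groups. Then Theorem 2(a) holds with $\alpha$ replaced by*
$$\beta_2=\tfrac34,\qquad \beta_b=\tfrac12+\tfrac{\log_2b}{2b}+\log_2\!\big(1+\tfrac2b\big)\quad(b\ge3).$$

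*(b) Every protocol that learns $s$-sparse channels from block experiments, even adaptively, uses at least $(2s)^{\log(d+1)/\log d^2}/(3(d+1))$ of them.*

*(c) If each experiment may instead use its own pairing of neighboring qubits on a line or ring, then $\Omega(\sqrt s)$ experiments are needed, even adaptively.*

For $b=1$, part (b) shows that adaptivity cannot improve the exponent $\log_43$.

## V. Small indistinguishable examples

The particular designs of [1] are more fragile than the general bounds require. In the $O(n^2)$ design, every experiment differs from one base experiment on at most two pairs.

Take nonidentity base stabilizers $g_1,g_2,g_3$ on three different pairs. Consider the uniform distributions on products of an even number of them and of an odd number of them. Every experiment contains some $g_i$, and multiplication by $g_i$ exchanges the two distributions while preserving bins. These two 4-sparse channels thus have disjoint supports and identical data.

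The $4n+2$ design has two base experiments and changes one pair at a time. Taking two stabilizers from each base, on four disjoint pairs, gives an 8-sparse example in the same way. Neither example contradicts the theorem of [1], which assumes random support.

## VI. Proof of Main Theorems

### A. Random support: Theorem 1

*Part (a).* Here $k\ge3$. Put
$$h=\lceil k/3\rceil,\qquad D=2^{n/(k-1)},\qquad \eta=s/D^{k-2}\le4^{-(\delta_k-\delta)n}.$$

A *chain* is a sequence of distinct Paulis in which every point after the first has at least one *old* bin, meaning a bin that contains an earlier point. Charge each point after the first $\phi(i)$ if it has $i$ old bins, where
$$\phi(1)=0,\qquad \phi(i)=k-\max(i,h+1)\quad(2\le i\le k).$$
These charges are nonnegative. Their sum is the *cost* of the chain.

By Lemma 1 below, the expected number of chains of candidates with fixed length $g$ and cost at least $c$ is
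$$O\big(D^{k-2-c}\,\eta^{\max(1,\,g^{1/k}/k)}\big).\tag{3}$$

Join two candidates when they share a bin. Apply (3) with $c=0$ and a sufficiently large constant $g=g_0$. With probability $1-2^{-\Omega(n)}$, every connected component has fewer than $g_0$ points. Now apply (3) with $c=k-2$ and each $g<g_0$. Except with further probability $O(\eta)$, no chain of candidates has cost at least $k-2$.

Lemma 2 shows that every stopping set contains such a chain. Hence peeling resolves all candidates, which proves uniqueness. With noise, each new error is at most $\tau$ plus the sum of the earlier errors in its component. All errors are therefore at most $2^{g_0}\tau$.

*Part (b).* Each experiment returns a histogram of $s$ points in $2^n$ bins. There are at most $\binom{2^n+s}{s}\le(2e2^n/s)^s$ such histograms. Once the protocol's random seed is fixed, the sequence of $k$ histograms determines its output, even if it is adaptive. There are at least $(N/s)^s$ equally likely supports. The success probability is thus at most
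$$\left(\frac{(2e)^k\,2^{(k-2)n}}{s^{k-1}}\right)^{s}.$$
The base tends to zero when $\delta>\delta_k$. ∎

### B. Recovery on arbitrary supports: Theorems 2(a) and 4(a)

Let $A$ be a set of at most $d^2s$ prefixes of a common length. By Lemma 4, for every subspace $V\subseteq\mathbb R^A$, a random spread experiment satisfies
$$\mathbb E\dim\pi_LV\ge(d^2s)^{-\alpha}\dim V.$$
Apply this successively to the common kernel of the experiments drawn so far. After $m$ draws, that kernel is nonzero with probability at most
$$d^2s\exp\!\big(-m(d^2s)^{-\alpha}\big).$$

Form $U$ and the prefix sets $T_i$ from $T$. They do not depend on the random experiments. The prefix tree of $U$ branches at fewer than $s^2$ levels. By a union bound, with probability at least $1-\gamma$ the bin equations are injective on $T_{i-1}\times G$ at every branching level.

Induction on $i$ now shows that any channel with the same data as $p$ has the same prefix marginals, and that Step 2′ computes them. Passing to a smaller support within $T$ only removes unknowns and branching levels. Lemma 4 also supplies the exponents $\beta_b$, so the same argument proves Theorem 4(a). ∎

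### C. One list for all supports: Theorem 3

We use the following consequence of the restricted isometry theorem for Fourier sampling ([13]; [14, Theorem 12.32]). There is an absolute constant $C_0$ such that, for $t\ge1$, $1\le\sigma\le4^t$ and $0<\gamma<1$, if
$$m=\big\lceil C_0\sigma(\ln^4 4^t+\ln(1/\gamma))\big\rceil$$
frequencies are drawn independently and uniformly from $\mathbb F_2^{2t}$, then with probability at least $1-\gamma$ no nonzero $\sigma$-sparse function has $\lambda_a=0$ at all of them.

By the prefix induction above, it suffices to see every nonzero $4s$-sparse function $f$. Choose a minimal set $J$ of qubits with $f_J\ne0$. If $J$ is empty, every experiment sees $f$. Otherwise $f_J$ is balanced, and $t=|J|\le\log_24s$ by Lemma 3. Its transform is supported on $\{X,Y,Z\}^J$.

Fix $J$, and apply the sampling theorem with
$$\sigma=\min(4s,4^t),\qquad \gamma=\tfrac14(n+1)^{-\log_24s}.$$
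Only frequencies of full weight on $J$ matter. Their number is binomial with mean $m(3/4)^t$. Since $\sigma\le4^t$, we have $\sigma(3/4)^t\le\sigma^{\log_43}$.

Choose $k$ of the order stated in the theorem, with $k\ge6m(3/4)^t$ for every relevant $t$ and $2^{-k}\le\gamma$. By the Chernoff bound, more than $k$ frequencies have full weight with probability at most $\gamma$. Conditional on their number, these frequencies are independent and uniform in $\{X,Y,Z\}^J$. We may therefore couple the first $k$ of them to the restrictions of $k$ random product bases.

These bases see every nonzero balanced $4s$-sparse function on $J$, except with probability $2\gamma$. A union bound over $J$ leaves success probability at least $1/2$. ∎

### D. Lower bounds: Theorems 2(b), 4(b) and 4(c)

In each case we draw a pair of $s$-sparse channels $p^\pm$ with disjoint supports, and then a uniform sign. If the protocol sees $p^+-p^-$ with probability at most $\theta$, it succeeds with probability at most $(1+\theta)/2$. Learning therefore requires $\theta\ge1/3$. The channels act as the identity outside the indicated qubits. When $t=0$ below, the claimed bound is trivial.

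For Theorem 2(b), put $t=\lfloor\log_{2d}2s\rfloor\le n/b$. Choose $L_1,\dots,L_t$ independently and uniformly from the spread, choose $e_i\notin L_i$, and set
$$f=\bigotimes_{i=1}^t\big(\mathbf 1_{L_i}-\mathbf 1_{e_i+L_i}\big).$$
Let $p^\pm$ be uniform on $\{f=\pm1\}$. Each set has $(2d)^t/2\le s$ points.

Cosets of two different members of a spread meet in exactly one point. An experiment thus sees $f$ only if it uses $L_i$ on every block $i\le t$. For $k$ nonadaptive experiments we may take $\theta=k(d+1)^{-t}$. Hence $k\ge(d+1)^t/3$, which gives the bound.

For Theorem 4(b), we hide a single eigenvalue, as in [4]. Put $t=\lfloor\log_{d^2}2s\rfloor$, draw $a$ uniformly from $(G\setminus\{0\})^t$, and set
$$p^\pm(x)=d^{-2t}\big(1\pm(-1)^{\langle a,x\rangle}\big).$$
Until the restriction of an experiment to these blocks contains $a$, the data equal those of the uniform distribution on $G^t$. The experiments chosen on that reference channel do not depend on $a$. Each contains $a$ in its restriction with probability $(d+1)^{-t}$. Again $k\ge(d+1)^t/3$.

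For Theorem 4(c), use the same construction on $w=\lfloor\log_42s\rfloor$ consecutive qubits, with $a$ uniform among all nonidentity Paulis there. The pairs and unpaired qubits meeting this interval cover at most $w+2$ qubits. The restriction of any experiment to the interval thus has at most $2^{w+2}$ elements. Therefore $k\ge(4^w-1)/(3\cdot2^{w+2})=\Omega(\sqrt s)$. ∎

## VII. Occupancy and rank bounds

### A. The coloring design

For a set $I$ of $i$ experiments, let $W_I=\bigcap_{j\in I}L_j$. Its dimension is the number of qubits on which these experiments agree. It is zero if $i>h$, so **two distinct Paulis share at most $h$ bins**.

For $2\le i\le h$, the fraction of colorings that are constant on $I$ is at most
$$\prod_{r=1}^{i-1}\frac{h-r}{k-r}=\frac{h-i+1}{k-1}\prod_{r=1}^{i-2}\frac{h-r}{k-1-r}\le\frac{h-i+1}{k-1}.$$
Rounding affects only $O(1)$ qubits. Since also $|L_j|=D^{k-1}$, we obtain for every $i\ge1$
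$$|W_I|=O\big(D^{k-i-\phi(i)}\big).\tag{4}$$

**Lemma 1.** *Under the hypotheses of Theorem 1(a), the bound (3) holds.*

*Proof.* First fix $m=O(1)$ distinct bins. If all are occupied, assign to each a point of $T$ inside it, and group the bins by their assigned point. Bins in one group belong to different experiments, so there are at least $m/k$ groups.

By (4), a group of $i$ bins has $O(D^{k-i})$ points in its intersection. Any $r$ distinct points all belong to $T$ with probability at most $(s/N)^r=(\eta D^{-k})^r$. Summing over the $O(1)$ possible groupings gives
$$\Pr(\text{all $m$ bins are occupied})=O(\eta^{m/k}D^{-m}).\tag{5}$$

Now fix a pattern for a chain of length $g$, specifying which bins are old and which earlier points they contain. There are $O(1)$ patterns. Let point $r$ have $i_r$ old bins. The chain then uses
$$m=k+\sum_{r\ge2}(k-i_r)$$
bins. There are $N=D^{2k-2}$ choices for the first point, and $O(D^{k-i_r-\phi(i_r)})$ for point $r$ by (4).

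Multiplying by (5) gives $O(D^{k-2-\mathrm{cost}}\eta^{m/k})$. Finally, $m\ge k$, and $m^k\ge g$ because a point is determined by its bins. ∎

**Lemma 2.** *Every stopping set of the coloring design contains a chain of cost at least $k-2$.*

*Proof.* We use $2h\le k$, $3h\le k+2$ and $h<k-1$. It suffices to find a chain with two points whose numbers of old bins lie in
$$[2,\,h+1]\quad\text{and}\quad[2,\,k+1-h],\tag{6}$$
respectively. Their charges total at least $(k-h-1)+(h-1)=k-2$.

Start anywhere in the stopping set. Repeatedly append a remaining point with the most old bins, as long as that number is positive. Let $x$ be the last point added with at most one old bin, possibly the first point. Let $\mathcal B$ be the set of bins used before $x$. By the greedy rule, each later point has at most one bin in $\mathcal B$.

At least $k-1>h$ bins of $x$ lie outside $\mathcal B$. Each contains another point of the stopping set, which must be added later. Hence at least two points follow $x$. Call the next two $y$ and $z$. Both have at least two old bins, and $y$ has at most $h+1$. If $z$ has at most $k+1-h$, then (6) holds.

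Otherwise, let $P,Q,R$ be the sets of experiments in which $(z,x)$, $(z,y)$ and $(x,y)$, respectively, share a bin. These sets have the following properties:

- Each has size at most $h$, and an experiment in two of them lies in all three.
- $R$ is nonempty, since at most one old bin of $y$ is in $\mathcal B$.
- $|P\cup Q|\ge k+1-h$, which exceeds $h$ and is at least 3.

These properties are symmetric in $x$ and $y$, so assume $|P|\ge|Q|$. Consider the sequence $z,x,y$ on its own. Its second point has $|P|\in[2,h]$ old bins, and its third has $|Q\cup R|$.

The set $Q\setminus P$ is nonempty and disjoint from $R$, so $|Q\cup R|\ge2$. The set $P\setminus Q$ has at least $k+1-2h$ elements and is disjoint from $Q\cup R$. Thus $|Q\cup R|\le2h-1\le k+1-h$. This three-point chain satisfies (6). ∎

### B. Random block experiments

Let $f$ be balanced on $G^t$ and supported in a set $A$ of at most $\sigma$ points. For a block experiment $L$, put $y=\pi_Lf$ and let $n_c=|A\cap c|$ for each bin $c$. Define
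$$\Phi(f)=\mathbb E\sum_{c:\,n_c>0}\frac{y_c^2}{n_c}.$$

**Lemma 3.** *If $f\ne0$, then $2^t\le\sigma$. For uniform spread experiments, $\Phi(f)\ge\sigma^{-\alpha}\|f\|_2^2$. For uniform block experiments with $b\ge2$, $\Phi(f)\ge\sigma^{-\beta_b}\|f\|_2^2$.*

*Proof.* Every balanced array $v$ with $t$ coordinates satisfies
$$\|v\|_1\ge2^t\|v\|_\infty.\tag{7}$$
To see this, apply induction to the slice containing a largest entry, and note that the other slices sum to its negative. Applied to $f$, this gives $2^t\le\sigma$.

In either ensemble, each nonzero element of $G$ lies in the chosen group with probability $1/(d+1)$. Parseval's identity and balance give
$$\mathbb E\|y\|_2^2=\Big(\frac d{d+1}\Big)^t\|f\|_2^2.\tag{8}$$

We bound $\Phi$ in two ways. First, $n_c\le d^t$. Second, $y$ is itself balanced, so Cauchy–Schwarz and (7) give
$$\sum_c y_c^2/n_c\ge\|y\|_1^2/\sigma\ge2^t\|y\|_2^2/\sigma.$$
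Combining each with (8),
$$\Phi(f)\ge(d+1)^{-t}\|f\|_2^2,\qquad \Phi(f)\ge\frac1\sigma\Big(\frac{2d}{d+1}\Big)^t\|f\|_2^2.\tag{9}$$
Take their geometric mean with weights $1-\alpha$ and $\alpha$. Since $(2d)^\alpha=d+1$, the dependence on $t$ cancels. This proves the spread bound.

For the full stabilizer family, put $Q_f(x)=\mathbb E[f(x+L)^2]$. Suppose that for some $r\ge1$, every zero-sum function $g$ on one block satisfies $\|Q_g\|_r\le\kappa\|g\|_2^2$. We claim that $\|Q_f\|_r\le\kappa^t\|f\|_2^2$. Induction and the triangle inequality give
$$\|Q_f(x_1,\cdot)\|_r\le\kappa^{t-1}\,\mathbb E\|f(x_1+L_1,\cdot)\|_2^2=\kappa^{t-1}\sum_{x'}Q_{f(\cdot,x')}(x_1).$$
Taking the $r$-norm in $x_1$ proves the claim.

By Cauchy–Schwarz and Hölder's inequality,
$$\big(\mathbb E\|y\|_2^2\big)^2\le\Phi(f)\sum_{x\in A}Q_f(x)\le\Phi(f)\,\sigma^{1-1/r}\|Q_f\|_r.$$
Therefore
$$\Phi(f)\ge\sigma^{-(1-1/r)}\Big(\frac{d^2}{(d+1)^2\kappa}\Big)^t\|f\|_2^2.\tag{10}$$

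It remains to bound $\kappa$, by a calculation like that for Clifford shadows [15]. By symplectic symmetry, two distinct nonzero commuting Paulis on a block both lie in $L$ with probability $2/((d+1)(d+2))$. Including the other cases,
$$\Pr(u,v\in L)=\frac{1+(-1)^{\langle u,v\rangle}+d(\mathbf 1_{u=v}+\mathbf 1_{u=0}+\mathbf 1_{v=0})+d^2\mathbf 1_{u=v=0}}{(d+1)(d+2)}.$$
The matrix $(-1)^{\langle u,v\rangle}$ has norm $d$. For zero-sum $g$, it follows that
$$Q_g(x)\le\frac{d^2g(x)^2+2d\|g\|_2^2}{(d+1)(d+2)}.$$
Choose $1/r=1/2-(\log_2b)/(2b)$, so that $d^{2/r-1}=1/b$. We may then take $\kappa=(1+2/b)d^2/(d+1)^2$. Equation (10) and $t\le\log_2\sigma$ give the exponent $\beta_b$ for $b\ge3$.

For $b=2$, take $r=2$ and normalize $\sum_a\lambda_a(g)^2=1$, so that $\|g\|_2^2=1/16$. By (1),
$$Q_g(x)=\frac1{16}\Big(\frac15+\frac1{15}\sum_{c\ne0}(-1)^{\langle c,x\rangle}\Gamma_c\Big).$$
Here $\Gamma_c=2\sum\lambda_a\lambda_{a'}$, summed over the three unordered pairs of nonzero commuting Paulis with $a+a'=c$.

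The Motzkin–Straus theorem [16] states that a graph with clique number $\omega$ satisfies $\sum_{\text{edges }uv}z_uz_v\le(1-1/\omega)/2$ for every probability vector $z$. The commutation graph here has $\omega=3$, so
$$\sum_c\Gamma_c^2\le12\sum_{\text{edges }aa'}\lambda_a^2\lambda_{a'}^2\le4.$$
Parseval's identity now allows $\kappa=4\sqrt{13}/15$. Multiplying (10) by the second bound in (9),
$$\Phi(f)^2\ge\Big(\frac{96}{25\sqrt{13}}\Big)^t\sigma^{-3/2}\|f\|_2^4\ge\sigma^{-3/2}\|f\|_2^4.\qquad∎$$

**Lemma 4.** *Let $V$ be a space of functions supported in a common set of at most $\sigma$ Paulis. For a uniform spread experiment, $\mathbb E\dim\pi_LV\ge\sigma^{-\alpha}\dim V$. For a uniform block experiment with $b\ge2$, the same holds with $\beta_b$ in place of $\alpha$.*

*Proof.* First suppose that $V$ consists of balanced functions on a set $A$. Let $\Pi_L$ be the orthogonal projection of $\mathbb R^A$ onto the functions constant on each $A\cap c$. It has the same kernel as $\pi_L$, and $\mathbb E\|\Pi_Lf\|_2^2=\Phi(f)$. For an orthonormal basis $(f_j)$ of $V$,
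$$\dim\pi_LV\ge\sum_j\|\Pi_Lf_j\|_2^2,$$
because the singular values of $\Pi_L$ on $V$ are at most one. Lemma 3 finishes this case.

In general, list all sets of blocks as $J_1,J_2,\dots$ in nondecreasing size. Put
$$V_i=\{f\in V:f_{J_1}=\dots=f_{J_i}=0\},\qquad Z_i=\{f_{J_i}:f\in V_{i-1}\}.$$
The spaces $V_i$ decrease from $V_0=V$ to zero, and $Z_i\cong V_{i-1}/V_i$. Each $Z_i$ consists of balanced functions on a common set of at most $\sigma$ points.

Marginalizing bin vectors onto $J_i$ annihilates $\pi_LV_i$ and maps $\pi_LV_{i-1}$ onto $\pi_LZ_i$, where in the last expression $L$ is restricted to $J_i$. Hence
$$\dim\pi_LV_{i-1}-\dim\pi_LV_i\ge\dim\pi_LZ_i.$$
Take expectations, apply the balanced case, and sum over $i$. ∎

## VIII. Conclusion

For the local circuits studied here, the random support assumption separates a constant number of experiments from a number exponential in $n$. Under that assumption, product bases reach the best threshold available to any stabilizer experiments. Without it, the five groups of [1] on a fixed pairing have nonadaptive exponent $\log_85$, and the other ten two-qubit groups strictly improve it.

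Several questions remain. Our upper bounds for arbitrary supports use exact data, and we have not bounded how much their linear systems amplify noise. The exact exponents for all fifteen groups and for staggered pairings are open. So is the behavior at the critical values $\delta=\delta_k$. It would also be useful to reach the optimal number of experiments with a decoder that runs in time nearly linear in $s$.
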